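# Two-Pulse Faster-than-Nyquist Signaling Is Asymptotically Optimal Under Stringent Out-of-Band Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many signaling dimensions Nyquist and faster-than-Nyquist (FTN) packets lose once their pulses are fully optimized. We consider the Gaussian channel with uncorrelated symbols, time-limited packets of time-bandwidth product $\Omega$, and an out-of-band energy fraction $e^{-L}$, in the limit $\ln\Omega\ll L\ll\Omega$. At a fixed signal-to-noise ratio (SNR), the best exactly orthogonal pulse asymptotically loses $2\sqrt{L\Omega/\pi}$ dimensions, and the best single FTN pulse loses $\frac2\pi\sqrt{2L\Omega}$. Both losses are of larger order than $\pi^{-2}L\ln(\Omega/L)$, the minimum over arbitrary waveforms. Our main result is that FTN attains this minimum, including its constant, with two amplitude-tapered pulse trains and no precoding. One train uses a minimum-phase pulse and the other its mirror image. In contrast, orthogonal signaling with $k\le\Omega/L$ pulses sharing a symbol period loses at least a constant times $\sqrt{L\Omega/k}$. We also obtain the sharp constants when the SNR grows as $e^{sL}$ with $s<1$, and transfer the results to the maximum channel coding rate up to an additional $O(\Omega^{-1/2})$ term.

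## I. Introduction

Faster-than-Nyquist (FTN) signaling gives up the orthogonality of successive pulses in exchange for a higher symbol rate [1]. Its classical capacity advantage is tied to a given pulse, whose excess bandwidth FTN can exploit [2]. If the pulse may be chosen freely and packets may be arbitrarily long, this advantage disappears, because orthogonal sinc pulses already achieve capacity. An advantage that survives pulse optimization must therefore be a finite-length effect.

Finite-blocklength performance for given FTN pulses is studied in [3], [4], and rates of time-limited pulses in [5]. Kim [6] compared FTN and Nyquist signaling at a fixed time-bandwidth product (TBP) and a fixed out-of-band (OOB) tolerance, charging the pulse duration to the packet. His numerical designs outperform Nyquist signaling and come close to the benchmark set by prolate spheroidal wave functions (PSWFs). That benchmark uses a different waveform for every symbol. These findings raise two questions: does FTN beat *every* Nyquist pulse, and can shifts of a few pulses match the PSWFs?

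This work answers both questions for uncorrelated symbols, when the TBP $\Omega$ tends to infinity and the OOB fraction $e^{-L}$ satisfies $\ln\Omega\ll L\ll\Omega$. We measure rate by the equivalent number of dimensions lost out of $\Omega$. At a fixed signal-to-noise ratio (SNR), the minimum losses are as follows.

| Signaling class | Asymptotic dimension loss |
|---|---|
| One exactly orthogonal pulse (Nyquist) | $2\sqrt{L\Omega/\pi}$ |
| FTN with one pulse | $\frac2\pi\sqrt{2L\Omega}$ |
| Orthogonal, $k\le\Omega/L$ pulses with a common period | at least a constant times $\sqrt{L\Omega/k}$ |
| **FTN with two pulses and tapered amplitudes** | $\pi^{-2}L\ln(\Omega/L)$ |
| Arbitrary waveforms | $\pi^{-2}L\ln(\Omega/L)$ |

With one pulse, FTN improves on Nyquist signaling by a constant factor but misses the PSWF loss by an unbounded factor. With two pulses it attains that loss. An orthogonal system with a common symbol period needs an unbounded number of pulses even to match its order.

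The last row has a long history. Landau and Widom [7] found the coefficient $\pi^{-2}$ in the PSWF eigenvalue count at a fixed threshold. Related determinant asymptotics for varying thresholds appear in [8]. Kulikov [9] determined the order of $-\ln(1-\mu)$ for PSWF eigenvalues $\mu$ very close to one, and our general converse follows his method of prescribing zeros. The contribution of this paper lies in the first four rows.

Several tools come from filter design: potential theory for transition bands [10], [11], the Kaiser window [12], and the factorization of a lifted spectrum into a minimum-phase filter [13]. Pairing a causal filter with its reversal is familiar from Toeplitz inversion [14]. Packet tails have also been shortened by adding data-dependent symbols [15]. Our construction keeps all symbols uncorrelated.

Section II gives the model, and Section III states the results on dimension loss and maximum channel coding rate (MCCR). Section IV describes the two-pulse system, and Section V concludes. Proofs are in the appendices.

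## II. Channel Model

### A. Time-bandwidth product

We normalize the two-sided bandwidth and the complex white Gaussian noise density to one. A packet is supported in $[0,\Omega]$, the band is $B=[-\frac12,\frac12]$, and the SNR is $\rho$. Rates are in nats. The OOB energy of a waveform $g$ is
$$\mathcal L(g)=\int_{|f|>1/2}|\hat g(f)|^2df ,$$
and the OOB tolerance is $\epsilon=e^{-L}$. All limits are taken along an arbitrary sequence of parameters satisfying
$$\boxed{\ \Omega\to\infty,\quad \frac{L}{\ln\Omega}\to\infty,\quad \frac L\Omega\to0,\quad \inf\rho>0,\quad \frac{\ln\rho}{L}\to s\in[0,1).\ }\tag{1}$$
Thus $s$ is the limiting ratio of the SNR to the OOB attenuation, both in decibels. A fixed SNR gives $s=0$.

### B. System model and assumptions

A *scheme* is a finite family of nonzero waveforms $g_n\in L^2[0,\Omega]$ such that
$$\sum_n\|g_n\|^2=\Omega,\qquad \sum_n\mathcal L(g_n)\le\epsilon\Omega .\tag{2}$$
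It transmits $\sqrt\rho\sum_nx_ng_n(t)$, where the symbols $x_n$ are uncorrelated with unit variance. We compare three types of classes.

- $\mathsf A$ contains all schemes.
- $\mathsf F_k$ contains the schemes in which each $g_n$ is a scalar multiple of a time shift of one of $k$ pulses. The shifts and amplitudes are arbitrary. The time-limited FTN systems of [6] belong to $\mathsf F_1$.
- $\mathsf O_k$ contains the schemes whose waveforms are mutually orthogonal scalar multiples of functions $p_i(t-jT)$, with $1\le i\le k$ and $j\in\mathbb Z$. Each $p_i$ is orthogonal to its own shifts by nonzero multiples of the common period $T$.

Nyquist signaling is $\mathsf O_1$. In an orthogonal multicarrier system, each subcarrier counts as a pulse. The pulses, their durations and the symbol rates may all depend on $(\Omega,L,\rho)$.

### C. Parallel Gaussian channel formulation

Let $\lambda_j$ be the nonzero eigenvalues of the Gram matrix $\mathbf H=[\langle g_n,g_m\rangle]$. They are also the nonzero eigenvalues of the operator $K=\sum_n\langle\cdot,g_n\rangle g_n$, whose orthonormal eigenfunctions we denote by $e_j$. In this basis, the channel splits into parallel Gaussian channels with SNRs $\rho\lambda_j$. Put
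$$C=\ln(1+\rho),\qquad G=C-\frac{\rho}{1+\rho}.$$

**Definition 1.** The *dimension loss* $\eta$ of a scheme is defined by
$$\sum_j\ln(1+\rho\lambda_j)=\Omega C-G\eta .\tag{3}$$
Its infimum over a class $\mathsf C$ is denoted by $\eta(\mathsf C)$.

The left side of (3) is the Gaussian mutual information, written $\Omega C_{\rm NA}$ in [6]. The constant $G$ is the derivative of $N\ln(1+\rho\Omega/N)$ at $N=\Omega$. Hence $N\sim\Omega$ orthogonal waveforms of equal energy have $\eta\sim\Omega-N$. By Hadamard's inequality in the PSWF basis, $\eta(\mathsf A)$ is the loss of the power-optimized PSWF benchmark.

## III. Dimension Loss and MCCR

Throughout the paper,
$$J=\ln\frac\Omega L,\qquad D=\frac{LJ}{\pi^2}.$$
Under (1), $L\ll D\ll\sqrt{L\Omega}\ll\Omega$.

### A. FTN with two pulses

**Theorem 1 (Two pulses attain the PSWF loss).** *Under (1),*
$$\boxed{\ \eta(\mathsf F_2)\sim\eta(\mathsf A)\sim\Big(1-\frac s2\Big)\frac{L}{\pi^2}\ln\frac\Omega L .\ }$$
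*This loss is attained by the scheme of Section IV-B, whose waveforms are real and do not depend on $\rho$.*

*Proof.* See Appendix B.

### B. FTN and Nyquist signaling with one pulse

Define
$$a(v)=\frac2\pi\int_v^1\sqrt{\frac{1-u}{u}}\,du\quad(0\le v\le1),\qquad \kappa(s)=\int_0^1a^{-1}(su)\,du .$$
The function $a$ decreases from $1$ to $0$. The function $\kappa$ decreases from $\kappa(0)=1$ to $\kappa(1)=\int_0^1a=\frac14$.

**Theorem 2 (Optimal single pulses).** *Under (1),*
$$\boxed{\ \eta(\mathsf O_1)\sim2\sqrt{\frac{L\Omega}{\pi}},\qquad \eta(\mathsf F_1)\sim\frac2\pi\sqrt{2\kappa(s)L\Omega}.\ }$$
*Both losses are attained with real pulses, equal amplitudes and uniform spacing. For FTN, the symbol rate can be taken equal to the bandwidth.*

*Proof.* See Appendix C.

**Remark 1.** At the same $L$ and $\rho$, a Nyquist packet must be $\pi/(2\kappa(s))$ times as long as a single-pulse FTN packet to have the same leading-order rate gap $G\eta/\Omega$. This factor is $\pi/2$ at fixed SNR and tends to $2\pi$ as $s\uparrow1$. The trend agrees with the larger high-SNR gains observed in [6].

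### C. Converse for orthogonal signaling

**Theorem 3 (Orthogonal signaling needs many pulses).** *There is a constant $c_s>0$, depending only on $s$, such that under (1), for all sufficiently large $\Omega$ and all $1\le k\le\Omega/L$,*
$$\boxed{\ \eta(\mathsf O_k)\ge c_s\sqrt{L\Omega/k}.\ }$$

*Proof.* See Appendix D.

**Remark 2.** To come within a constant factor of two-pulse FTN, a scheme in $\mathsf O_k$ needs at least a constant times $\Omega/(LJ^2)$ pulses. For $L=\ln^2\Omega$, this is of order $\Omega/\ln^4\Omega$.

### D. Maximum channel coding rate

A *code* for a scheme is a possibly random list of $M$ symbol vectors, known at both ends and used with equal probabilities. The transmitted vector must satisfy $\mathbb E[\mathbf x\mathbf x^\dagger]=\upsilon\mathbf I$ for some $0<\upsilon\le1$. Its average OOB energy is then at most a fraction $\epsilon$ of its average energy. A packet counts as an error if it is decoded incorrectly or if its energy exceeds $\rho\Omega$.

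Let $M^*(\mathsf C)$ be the supremum of $M$ over schemes in $\mathsf C$ and codes with error probability at most $P_e$. The MCCR is $\Omega^{-1}\ln M^*(\mathsf C)$. By the Karhunen–Loève expansion, $\mathsf A$ covers every time-limited waveform code with codeword energies at most $\rho\Omega$ and average OOB fraction at most $\epsilon$.

**Theorem 4 (MCCR).** *Assume (1) and fix $P_e\in(0,1)$. For $\mathsf C\in\{\mathsf O_1,\mathsf F_1,\mathsf F_2,\mathsf A\}$,*
$$\boxed{\ \ln M^*(\mathsf C)=\Omega C-(1+o(1))\,G\,\eta(\mathsf C)+O(\sqrt\Omega).\ }$$
*For $1\le k\le\Omega/L$, we have $\ln M^*(\mathsf O_k)\le\Omega C-c_sG\sqrt{L\Omega/k}+O(\sqrt\Omega)$.*

*Proof.* See Appendix E.

**Remark 3.** For one pulse, the dimension loss dominates the $O(\sqrt\Omega)$ term, so Theorem 2 gives the exact leading gap between the MCCR and $C$. For two pulses, the same holds when $GD\gg\sqrt\Omega$. When $GD=O(\sqrt\Omega)$, their rate gap is $O(\Omega^{-1/2})$, the order of the usual dispersion penalty [16].

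## IV. FTN System Design

### A. Time-limited pulse design

We specify pulses through their energy spectra. Let $\mathcal E_c$ be the entire functions of exponential type at most $2\pi c$ that are bounded on $\mathbb R$. We use two classical facts [17].

1. Each $F\in\mathcal E_c$ satisfies $|F(z)|\le\|F\|_\infty e^{2\pi c|\operatorname{Im}z|}$ and Bernstein's inequality $\|F'\|_\infty\le2\pi c\|F\|_\infty$. The energy spectrum of a pulse of duration $c$ belongs to $\mathcal E_c$.
2. Each nonzero, even, nonnegative and integrable $S\in\mathcal E_c$ equals $|\hat p|^2$ for a real pulse $p$ supported in $[0,c]$. The pulse can be chosen *minimum phase*, meaning that $\int p(t)e^{2\pi izt}dt$ is an outer function in the upper half-plane.

Let $\phi_{c,\Delta}\in\mathcal E_c$ be the probability density proportional to the squared Kaiser kernel
$$\frac{\sinh^2\big(\pi c\sqrt{\Delta^2-f^2}\big)}{\Delta^2-f^2}.$$
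For $|f|>\Delta$, this kernel is at most $\min\{\pi^2c^2,(|f|-\Delta)^{-2}\}$, so its integral there is at most $4\pi c$. By fact 2 and the Cauchy–Schwarz inequality, its total integral is at least $1/c$ times its value at zero. Hence
$$\int_{|f|>\Delta}\phi_{c,\Delta}\le\frac{4\pi(c\Delta)^2}{\sinh^2(\pi c\Delta)}=e^{-(2\pi-o(1))c\Delta}\qquad(c\Delta\to\infty).\tag{4}$$

### B. The two-pulse system

Set $c=\Omega/\sqrt J$ and $\Delta=L/c$. With $\operatorname{sinc}f=\sin(\pi f)/(\pi f)$, define
$$S_0=\mathbf 1_{[-\frac12+\Delta,\frac12-\Delta]}*\phi_{c,\Delta},\qquad r(f)=\tfrac14\big[\operatorname{sinc}^2(f-\tfrac14)+\operatorname{sinc}^2(f+\tfrac14)\big].$$
Here $r\in\mathcal E_1$, $\int r=\frac12$, and $r(f)\asymp(1+f^2)^{-1}$. Let $p$ be the minimum-phase pulse with
$$|\hat p|^2=S_0+\epsilon r.\tag{5}$$
By (4), for large $\Omega$ its OOB fraction is at most $(e^{-6L}+\epsilon/2)/(1-2\Delta)\le\epsilon$.

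Let $\alpha(t)$ equal $1$ on $[0,\Omega/3]$, fall linearly to $0$ on $[\Omega/3,2\Omega/3]$, and vanish afterwards. For $t_n=n/2\in[0,2\Omega/3)$, use the waveforms
$$\boxed{\ g_n^+(t)=\sqrt{\beta\,\alpha(t_n)/2}\;p(t-t_n),\qquad g_n^-(t)=g_n^+(\Omega-t).\ }\tag{6}$$
Each waveform carries its own symbol, and $\beta$ makes the total energy equal to $\Omega$. Since $c=o(\Omega)$, all waveforms fit in the packet for large $\Omega$.

The intuition is as follows. A sharp band edge requires a long pulse, and a single train must stop one pulse duration before the packet ends. A minimum-phase pulse, however, releases its energy early. At distance $x$ from a band edge, its group delay is only about $L/(4\pi^2x)$. It therefore fills the beginning of the packet efficiently, and its mirror image fills the end. Integrating this delay over $L/\Omega\lesssim x\lesssim1$, at two band edges and two packet ends, gives $D$. The taper joins the trains without a concentration of power in the middle.

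## V. Conclusion

In the regime (1), with uncorrelated symbols, FTN keeps an advantage over exactly orthogonal signaling after all pulses are optimized. With one pulse, the advantage in dimension loss is an explicit constant. With two pulses, FTN attains the leading PSWF loss, which no bounded number of orthogonal pulses with a common period can match even in order.

These results are asymptotic and use Gaussian codebooks without a constraint on receiver complexity. They do not cover a fixed OOB tolerance, and they give no numerical guarantee at the operating points of [6].

## Appendix A: Eigenvalue Counts and Entire Functions

In all appendices, $\Omega$ is sufficiently large. A quantity is *negligible* if it is $O(\Omega^{-m})$ for every fixed $m$. By (1), $e^{-\sigma L}$ is negligible for every fixed $\sigma>0$, and $G$ is bounded away from zero.

### A. Reduction to counting

Define
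$$\Psi(\lambda)=\frac1G\Big[\ln(1+\rho\lambda)-\frac{\rho\lambda}{1+\rho}\Big],\qquad\text{so that}\qquad \eta=\Omega-\sum_j\Psi(\lambda_j).$$
The function $\Psi$ is concave, vanishes at $0$, and has maximum $\Psi(1)=1$. Taylor's formula gives
$$1-\Psi(\lambda)=(\lambda-1)^2\int_0^1(1-t)\,|\Psi''(1+t(\lambda-1))|\,dt .$$
The integral decreases in $\lambda$ and equals $1$ at $\lambda=0$. Also, $|\Psi''(\lambda)|\le1/(G\lambda^2)$. Therefore
$$1-\Psi(\lambda)\le(\lambda-1)^2\quad(\lambda\ge0),\qquad 1-\Psi(\lambda)\le\frac2G(\lambda-1)^2\quad(\lambda\ge\tfrac12).\tag{7}$$

Let $\Theta$ be the positive random variable with $\Pr[\Theta\ge\theta]=\Psi(e^{-\theta L})$. For fixed $\theta>0$, this probability tends to $(1-\theta/s)_+$ if $s>0$, and to $0$ if $s=0$. Thus $\Theta$ converges in law to the uniform distribution on $[0,s]$, understood as a point mass when $s=0$. Put
$$n(\theta)=\#\{j:\lambda_j\ge e^{-\theta L}\},\qquad d(\theta)=\Omega-n(\theta),$$
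and let $V_\theta$ be the span of the corresponding eigenfunctions. The function $d$ is nonincreasing.

For use in Appendix E, we prove every converse for the smaller quantity
$$\tilde\eta=\Omega-\sum_j\Psi\big(\min\{1,\Omega^2\lambda_j\}\big)\le\eta .$$

**Lemma 1.** *Fix $\theta_0\in(s,1)$. Uniformly over all schemes, $\tilde\eta\ge d(\theta_0)-o(1)$. Suppose further that $b_\Omega\to\infty$, that $\varphi$ is continuous on $[0,1]$, and that $\liminf d(\theta)/b_\Omega\ge\varphi(\theta)$ for every $\theta\in(0,1)$. Then*
$$\liminf\tilde\eta/b_\Omega\ge\int_0^1\varphi(su)\,du .$$

*Proof.* Bessel's inequality gives $\sum_j|\hat e_j(f)|^2\le\Omega$. Moreover, $\sum_j\lambda_j\mathcal L(e_j)=\sum_n\mathcal L(g_n)$. Splitting the energy of each $e_j$ into its in-band and OOB parts gives
$$\sum_{\lambda_j<\lambda}\lambda_j\le\lambda\Omega+\sum_n\mathcal L(g_n).\tag{8}$$
Since $\Psi(\lambda)\le\rho\lambda/G$, the eigenvalues below $e^{-\theta_0L}$ contribute at most $2\rho\Omega^3e^{-\theta_0L}/G=o(1)$ to the sum defining $\tilde\eta$. For the others, use
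$$\Psi(\min\{1,\Omega^2\lambda\})=\Pr[\lambda\ge\Omega^{-2}e^{-\Theta L}].$$
This yields
$$\tilde\eta\ge\mathbb E\,d\big(\min\{\Theta+2L^{-1}\ln\Omega,\ \theta_0\}\big)-o(1).$$
The first claim follows by monotonicity. For the second, round the argument of $d$ up to a fixed finite grid in $(0,\theta_0]$ containing $\theta_0$. Take the limit, and then refine the grid. ∎

### B. Estimates for entire functions

**Lemma 2.** *If $\|x\|=1$ and $x$ has duration at most $\Omega$, then $|\hat x|^2\le\Omega$ on $\mathbb R$, and*
$$|\hat x(f)|^2\le\Omega^3\big(\mathcal L(x)+e^{-2L}\big)\qquad(|f|\ge\tfrac12).$$

*Proof.* After centering the support, $|\hat x^{(m)}|\le(\pi\Omega)^m\sqrt\Omega$ for all $m\ge0$. Take $m=\lceil L\rceil$ and an interval $I$ of length $1/\Omega$ extending outward from $f$. On $I$, the Taylor polynomial $P$ of degree $m-1$ differs from $\hat x$ by at most $\sqrt\Omega\,\pi^m/m!\le e^{-L}$. Expansion in Legendre polynomials gives $\sup_I|P|^2\le m^2\Omega\int_I|P|^2$. Hence
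$$|\hat x(f)|\le m\sqrt{\Omega\mathcal L(x)}+(m+1)e^{-L},$$
and the claim follows from $m=o(\Omega)$. ∎

Next, suppose that $F\in\mathcal E_{\ell/2}$ satisfies $|F(f)|\le1$ for real $|f|\ge b/2$. Suppose also that it vanishes at finitely many distinct points $\frac b2\tanh\xi_j$, with $\xi_j$ real. With $\Gamma(\xi)=\ln\coth(|\xi|/2)$, we claim that
$$\ln\big|F(\tfrac b2\tanh\xi)\big|\le\frac{\pi b\ell}{2}\operatorname{sech}\xi-\sum_j\Gamma(\xi-\xi_j)\qquad(\xi\in\mathbb R).\tag{9}$$
Indeed, $z=\frac b2\tanh\zeta$ maps the strip $|\operatorname{Im}\zeta|<\pi/2$ onto the plane slit along the real rays $|f|\ge b/2$. On this domain, $\operatorname{Re}\sqrt{b^2/4-z^2}\ge|\operatorname{Im}z|$. The function
$$F(z)\,e^{-\pi\ell\sqrt{b^2/4-z^2}}\Big/\prod_j\tanh\frac{\zeta-\xi_j}{2}$$
is therefore bounded and analytic, with modulus at most one on the slits. The maximum principle gives (9).

**Lemma 3.**

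*(a) Fix $\mu>0$. There is a set of at most $\Omega-\mu D+O(L)$ points such that every $F\in\mathcal E_{\Omega/2}$ vanishing on it satisfies*
$$\sup_B|F|\le\Omega^2e^{\mu L/2}\sup_{|f|\ge1/2}|F| .$$

*(b) For $0\le b\le1$ and $0\le\ell\le\Omega$, there is a set of at most $b\ell+O(D)$ points such that every $F\in\mathcal E_{\ell/2}$ vanishing on it satisfies*
$$\sup_{|f|\le b/2}|F|\le\Omega^2e^{-L}\sup_{\mathbb R}|F| .$$

*Proof.* Given an integrable density $0\le m(\xi)\le\Omega$, choose $\xi_j$ with $\int_{-\infty}^{\xi_j}m=j$ for each positive integer $j<\int m$. Every interval $I$ contains at least $\int_Im-1$ of these points. Apply this to the level sets of $\Gamma(\xi-\cdot)$, and integrate over levels up to $\ln\Omega$. Since $\int(\Gamma-\ln\Omega)_+\le5/\Omega$,
$$\sum_j\Gamma(\xi-\xi_j)\ge(\Gamma*m)(\xi)-2\ln\Omega .\tag{10}$$
In angular frequency $\omega$, the Fourier transforms of $\Gamma$ and $\operatorname{sech}^2$ are $\frac\pi\omega\tanh\frac{\pi\omega}2$ and $\pi\omega/\sinh\frac{\pi\omega}2$. Thus
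$$\int\Gamma=\frac{\pi^2}{2},\qquad \Gamma*\operatorname{sech}^2=\pi\operatorname{sech}.$$

For (a), take $m=(\frac\Omega2\operatorname{sech}^2-\mu L/\pi^2)_+$. Its support has length $J+O(1)$, so its mass is at most $\Omega-\mu D+O(L)$. Also, $\Gamma*m\ge\frac{\pi\Omega}2\operatorname{sech}-\mu L/2$. Now apply (9) and (10).

For (b), put $b'=b+L/\Omega$ and $\xi_*=\operatorname{artanh}(b/b')=O(J)$. Take
$$m=\tfrac12b'\ell\operatorname{sech}^2+L\,\mathbf 1_{[-\xi_*-1,\ \xi_*+1]} .$$
Its mass is $b\ell+O(D)$. Since $\int_{-1}^1\Gamma>1$, we have $\Gamma*m\ge\frac{\pi b'\ell}2\operatorname{sech}+L$ on $[-\xi_*,\xi_*]$. Apply (9) with $b'$ in place of $b$, together with (10). ∎

## Appendix B: Proof of Theorem 1

### A. Converse

Fix $\theta\in(0,1)$ and $0<\mu<1-\theta$. Every unit vector $x\in V_\theta$ satisfies
$$\mathcal L(x)\le\sum_{\lambda_j\ge e^{-\theta L}}\mathcal L(e_j)\le\Omega e^{-(1-\theta)L}.$$
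Suppose that $\dim V_\theta$ exceeds the number of points in Lemma 3(a). Then some unit $x\in V_\theta$ has a transform vanishing at all of them. After centering its support, Lemmas 2 and 3 give
$$\sup_B|\hat x|^2\le2\Omega^8e^{-(1-\theta-\mu)L}.$$
The total energy of $x$ is then negligible, a contradiction. Hence, uniformly over all schemes,
$$d(\theta)\ge(1-\theta-o(1))D.\tag{11}$$
In particular, $n(\theta)\le\Omega$. Lemma 1 now gives $\tilde\eta\ge(1-s/2-o(1))D$.

### B. The Gram matrix of a mirror pair

Let $c,\Delta,r$ be as in Section IV-B. Note that $c\Delta=L$ and $\Omega\Delta=o(D)$.

**Lemma 4.** *Fix $\mu\in(0,1]$ and $\omega\in(0,\frac16]$. Let $q$ be a real minimum-phase pulse supported in $[0,2c]$. Suppose that, for a negligible $\delta$, its spectrum $S=|\hat q|^2$ satisfies:*

1. *$\epsilon r\le S\le1+\delta$ on $\mathbb R$, and $\mathcal L(q)\le\delta$;*
2. *$S\ge1-\delta$ for $|f|\le\frac12-2\Delta$;*
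3. *$S\ge\frac12e^{-\mu L}r$ for $\frac12+2\Delta\le|f|\le1$.*

*Form (6) with $q$ in place of $p$, with $\beta=1$, and with $\alpha$ falling linearly from $1$ to $0$ on $[(\frac12-\omega)\Omega,(\frac12+\omega)\Omega]$. The resulting operator $K_q$ satisfies*
$$\operatorname{tr}K_q=\Omega+o(D),\qquad \operatorname{tr}K_q^2\le\Omega+(\mu+o(1))D .$$

*Proof.* We have $\operatorname{tr}K_q=(\Omega+O(1))\int S$ and $\int S=1+O(\Delta)$, which proves the first assertion. The second takes three steps.

*Step 1: summing the inner products.* The trace of $K_q^2$ is the sum of the squared Gram entries. Let $h$ be the autocorrelation of $q$. Then
$$\langle g_n^\pm,g_m^\pm\rangle=\tfrac12\sqrt{\alpha(t_n)\alpha(t_m)}\;h(t_n-t_m),$$
$$\langle g_n^+,g_m^-\rangle=\tfrac12\sqrt{\alpha(t_n)\alpha(t_m)}\;(q*q)(\Omega-t_n-t_m).$$
For a fixed difference $t_n-t_m$, the Cauchy–Schwarz inequality gives
$$\tfrac12\sum\alpha(t_n)\alpha(t_m)\le\int_0^\Omega\alpha^2+O(1).$$
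For a fixed $u=\Omega-t_n-t_m\in[0,4c]$, the identity $\alpha(\Omega-t)=1-\alpha(t)$ gives
$$\begin{aligned}\tfrac12\sum\alpha(t_n)\alpha(t_m)&=\int_0^\Omega\alpha(t)\big(1-\alpha(t+u)\big)dt+O(1)\\&\le\int_0^\Omega\alpha(1-\alpha)+\big(\tfrac12+o(1)\big)u+O(1).\end{aligned}$$
The inequality holds because the derivative of the first integral with respect to $u$ is at most $\frac12+u/(2\omega\Omega)$.

*Step 2: replacing sums by integrals.* Let $F(z)=\int q(t)e^{2\pi izt}dt$. For each of $\varphi=h^2$, $(q*q)^2$ and $u(q*q)^2$, we claim that
$$\tfrac12\sum_{u\in u_0+\mathbb Z/2}\varphi(u)-\int\varphi$$
is negligible, uniformly in $u_0$.

Each such $\varphi$ is a product $\varphi_1\varphi_2$ of continuous, compactly supported functions whose transforms have modulus $|F|^2$ or $|FF'|/\pi$. By Poisson summation, the error is at most
$$\sum_{j\ne0}\int|\hat\varphi_1(f)|\,|\hat\varphi_2(2j-f)|\,df .$$
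At least one of $f$ and $2j-f$ lies outside $B$. Both $|F|^2$ and $|FF'|$ have negligible integrals outside $B$, by assumption 1 and $\|F'\|_2=O(\Omega)$. Their periodizations are bounded by a power of $\Omega$, by the inequality
$$\sum_j|Y(f+2j)|^2\le\tfrac12\|Y\|_2^2+2\|Y\|_2\|Y'\|_2$$
applied to $Y=F$ and $Y=F'$. This proves the claim.

Parseval's identity gives $\int h^2=\int(q*q)^2=\int S^2\le1+O(\delta)$. Also, $2\int\alpha^2+2\int\alpha(1-\alpha)=\Omega$. Combining the two steps yields
$$\operatorname{tr}K_q^2\le\Omega+O(1)+(1+o(1))\int u\,(q*q)(u)^2\,du .\tag{12}$$

*Step 3: bounding the delay.* Since $S>0$, the group delay $\tau_g=(\arg F)'/(2\pi)$ is defined on all of $\mathbb R$. Parseval's identity gives
$$\int u\,(q*q)(u)^2du=2\int S^2\tau_g .\tag{13}$$
As $F$ is outer, $\ln|F|$ is the Poisson integral of $\frac12\ln S$. The Cauchy–Riemann equations therefore give
$$\tau_g(f)=\frac1{4\pi^2}\,\mathrm{p.v.}\!\int\frac{\ln S(f)-\ln S(y)}{(f-y)^2}\,dy .\tag{14}$$
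Furthermore, $e^{4\pi icz}\,\overline{F(\bar z)}/F(z)$ is an inner function, so its argument is nondecreasing on $\mathbb R$. This means that $\tau_g\le c$. Frequencies with $|f|>\frac12-3\Delta$ thus contribute at most $O(c\Delta)=O(L)$ to (13).

Now let $x=\frac12-|f|\ge3\Delta$. In the integral in (14), the range $|y-f|\le\Omega^{-2}$ contributes $O(1)$, since $(\ln S)''=O(\Omega^2)$ there by Bernstein's inequality. Outside this range, the term $\ln S(f)$ contributes negligibly, as does $\ln S(y)$ for $|y|\le\frac12-2\Delta$. The remaining contributions have the following upper bounds.

- The range $\big||y|-\frac12\big|\le2\Delta$ gives $O(L\Delta/x^2)$, by assumption 1.
- The range $\frac12+2\Delta\le|y|\le1$ gives $(\mu L+O(1))\big[(\frac12-f)^{-1}+(\frac12+f)^{-1}\big]$, by assumption 3.
- The range $|y|>1$ gives $O(L)$, by assumption 1.

The bracket has integral at most $2J$ over $|f|\le\frac12-3\Delta$. Hence (13) is at most
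$$\frac{2}{4\pi^2}\,(\mu L+O(1))\,2J+O(L)=(\mu+o(1))D.$$
Substitution into (12) completes the proof. ∎

### C. Achievability for $s=0$

The pulse (5) satisfies Lemma 4 with $\mu=1$, and (6) uses $\omega=\frac16$. The normalization is $\beta=1+o(D/\Omega)$. The operator $K=\beta K_p$ of the scheme therefore satisfies
$$\operatorname{tr}K=\Omega,\qquad\operatorname{tr}K^2\le\Omega+(1+o(1))D.\tag{15}$$
By (7), $\Psi(\lambda)\ge2\lambda-\lambda^2$. Thus
$$\eta\le\operatorname{tr}K^2-\Omega\le(1+o(1))D.$$

### D. Achievability for $s>0$

Exponentially small eigenvalues now carry information. We count them by comparing the same scheme with one whose attenuation is weaker. Fix $\theta\in(0,1)$ and put
$$P(f)=1+e^{\theta L}\sum_{j\in\mathbb Z}S_0(f-1-2j).$$
The sum is the convolution of $\phi_{c,\Delta}$ with the indicator of a periodic set. By (4),

- $1\le P\le2e^{\theta L}$ everywhere;
- $P\le1+e^{-5L}$ on $B$;
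- $P\ge\frac12e^{\theta L}$ for $\frac12+2\Delta\le|f|\le1$.

By Poisson summation, $P$ is an even trigonometric polynomial of period $2$ and degree at most $2c$. The Fejér–Riesz theorem gives
$$P(f)=\Big|\sum_{0\le k\le2c}m_ke^{\pi ikf}\Big|^2,$$
where the $m_k$ are real and $\sum m_kz^k$ has no zeros in the closed unit disk. The pulse $q=\sum_km_k\,p(\cdot-k/2)$ is then minimum phase, with spectrum $P|\hat p|^2$. It satisfies Lemma 4 with $\mu=1-\theta$. Form $K_q$ with $\omega=\frac1{10}$.

By (8), the eigenvalues of $K_q$ below $1/\Omega$ have sum $O(1)$. Since $1\ge2\lambda-\lambda^2$, the number of its other eigenvalues is at least
$$2\operatorname{tr}K_q-\operatorname{tr}K_q^2-O(1)\ge\Omega-(1-\theta+o(1))D.\tag{16}$$

The forward train of $K_q$ uses shifts $t_n\le3\Omega/5$. Given a waveform $x$, let $y_n=\langle x,p(\cdot-t_n)\rangle$ for $0\le t_n\le3\Omega/5+c$, and let $y_n=0$ otherwise. The taper of the original scheme is at least $\frac16$ on this range. Parseval's identity for sequences gives
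$$\sum_{0\le t_n\le3\Omega/5}|\langle x,q(\cdot-t_n)\rangle|^2\le\sum_{n\in\mathbb Z}\Big|\sum_km_ky_{n+k}\Big|^2\le2e^{\theta L}\sum_n|y_n|^2.$$
The mirrored trains obey the same inequality. Hence $K_q\preceq12e^{\theta L}K_p$.

By (16) and the min–max principle, the original scheme has $d(\theta')\le(1-\theta+o(1))D$ for each fixed $\theta'>\theta$. Letting $\theta\uparrow\theta'$ gives
$$\limsup d(\theta')/D\le1-\theta'\qquad(0<\theta'<1).\tag{17}$$

It remains to control the large eigenvalues. Fix $\sigma\in(0,s)$. By (8), (11) and (15),
$$\sum_{\lambda_j\ge e^{-\sigma L}}(\lambda_j-1)^2\le\operatorname{tr}K^2-2\Omega+n(\sigma)+o(1)\le(1+o(1))D .$$
Since $G\to\infty$, (7) shows that the eigenvalues $\lambda_j\ge\frac12$ contribute $o(D)$ to $\sum(1-\Psi(\lambda_j))$. At most $(4+o(1))D$ eigenvalues lie in $[e^{-\sigma L},\frac12)$, and each has $1-\Psi(\lambda_j)\le\sigma/s+o(1)$. Every smaller eigenvalue satisfies
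$$\Psi(\lambda_j)=\Pr\big[\lambda_j\ge e^{-L\max\{\Theta,\sigma\}}\big].$$
Consequently,
$$\eta\le\mathbb E\,d(\max\{\Theta,\sigma\})+(4\sigma/s+o(1))D .$$
Round the argument of $d$ down to a finite grid in $[\sigma,1)$ containing $\sigma$, apply (17), and refine the grid. This gives $\limsup\eta/D\le1-s/2+4\sigma/s$. Letting $\sigma\downarrow0$ proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

In both converses, $p$ has unit energy, $c$ is the length of its smallest supporting interval, and $S=|\hat p|^2\in\mathcal E_c$. Condition (2) gives $\mathcal L(p)\le\epsilon$.

### A. Nyquist converse

Put $R=1/T$. The number of waveforms satisfies $N\le R(\Omega-c)+1$, and $\tilde\eta\ge\Omega-N$. We may therefore assume $R\ge\frac12$. The Nyquist criterion is $\sum_jS(f+jR)=T$ almost everywhere. It implies $T\ge\int_BS\ge1-\epsilon$.

Let $\delta=1/\Omega$ and define the one-sided folded spectrum
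$$U(f)=\sum_{j\ge0}\int_f^{f+\delta}S(y+jR)\,dy .$$
The partial sums belong to $\mathcal E_c$ and lie in $[0,\delta T]$ on $\mathbb R$. Montel's theorem gives $U\in\mathcal E_c$. The OOB constraint implies
$$U(f)\le\epsilon\quad(f\ge\tfrac12),\qquad U(f)\ge\delta T-\epsilon\quad(f\le R-\tfrac12-\delta).$$
Thus $F(f)=U(f)-U(f+\delta)$ has modulus at most $\epsilon$ outside an interval of length $b=1-R+2\delta>0$.

Telescoping across this interval takes at most $\Omega$ steps, so $\sup|F|\ge1/(2\Omega^2)$. On the other hand, (9) with $\ell=2c$ and no prescribed zeros gives $\sup|F|\le\epsilon e^{\pi bc}$. Hence $\pi bc\ge(1-o(1))L$, and
$$\tilde\eta\ge c+b(\Omega-c)-3\ge c+(1-o(1))\frac{L\Omega}{\pi c}-O(L)\ge(2-o(1))\sqrt{L\Omega/\pi}.$$

### B. Nyquist achievability

Fix $\sigma>0$. Take $c=\sqrt{L\Omega/\pi}$, $\Delta=(1+\sigma)L/(2\pi c)$ and $R=1-2\Delta$. The spectrum
$$R^{-1}\mathbf 1_{[-R/2,R/2]}*\phi_{c,\Delta}$$
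satisfies the Nyquist criterion. By (4), its OOB energy is at most $\epsilon$. Send $N=\lfloor R(\Omega-c)\rfloor+1$ equal-energy shifts of its spectral factor. By (7),
$$\eta\le\Omega-N+\frac{(\Omega-N)^2}{N}\le(2+\sigma+o(1))\sqrt{L\Omega/\pi}.$$
Now let $\sigma\downarrow0$.

### C. FTN converse

Put $\Delta=L/(\pi^2c)$. We first show that, for $0<v<1$,
$$S(f)\le2\Omega^3e^{-La(v)}\qquad\text{whenever }|f|\ge\tfrac12-v\Delta.\tag{18}$$
The function $F(z)=S(\frac12-\Delta z)/(2\Omega^3)$ has exponential type at most $2L/\pi$. By Lemma 2, it is at most $1$ on $\mathbb R$ and at most $e^{-L}$ on $(-\infty,0]$.

Continue $a$ analytically to the plane slit along $(-\infty,0]$ and $[1,\infty)$. Its real part equals $1$ on the first slit and $0$ on the second. In the upper half-plane,
$$\sqrt{(1-z)/z}=-i+\frac{i}{2z}+O(|z|^{-2})\qquad(z\to\infty).$$
By reflection, $\operatorname{Re}a(z)=-\frac2\pi|\operatorname{Im}z|+O(1)$ throughout the slit plane. Thus $Fe^{La}$ is bounded and has modulus at most one on the slits. The maximum principle gives $F\le e^{-La}$ on $(0,1)$. The left band edge is treated in the same way, and (18) follows.

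Fix $\theta,v\in(0,1)$ with $a(v)>\theta$, and put $b=(1-2v\Delta)_+$. Each $x\in V_\theta$ has an expansion $x=\sum z_ng_n$, with coefficients linear in $x$ and $\sum|z_n|^2\le e^{\theta L}\|x\|^2$. All shifts of the pulse lie in an interval of length $\ell=\Omega-c$. For unit $x$, we therefore have $\hat x=\hat p\,\Phi$ up to a fixed linear phase, where
$$\Phi\in\mathcal E_{\ell/2},\qquad\sup_{\mathbb R}|\Phi|^2\le\Omega e^{\theta L}.$$
By (18) and the OOB constraint, the energy of $x$ outside $[-b/2,b/2]$ is negligible. If $\Phi$ vanished at all the points of Lemma 3(b), the energy inside would also be negligible. It follows that $n(\theta)\le b\ell+O(D)$, or equivalently
$$d(\theta)\ge c+(\Omega-c)\min\Big\{1,\frac{2vL}{\pi^2c}\Big\}-O(D).$$

Pass to a subsequence along which $c/\sqrt{L\Omega}\to\gamma\in[0,\infty]$. If $\gamma$ is $0$ or $\infty$, Lemma 1 gives $\tilde\eta/\sqrt{L\Omega}\to\infty$. Otherwise, let $v\uparrow a^{-1}(\theta)$ and apply Lemma 1 with $\varphi(\theta)=\gamma+2a^{-1}(\theta)/(\pi^2\gamma)$. This gives
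$$\liminf\frac{\tilde\eta}{\sqrt{L\Omega}}\ge\gamma+\frac{2\kappa(s)}{\pi^2\gamma}\ge\frac2\pi\sqrt{2\kappa(s)} .$$

### D. FTN achievability

We construct a spectrum that is flat in the passband and nearly attains (18). Fix a sufficiently small $\sigma>0$, and set
$$c_0=\frac1\pi\sqrt{2\kappa(s)L\Omega},\qquad\Delta=\frac{L}{\pi^2c_0},\qquad\nu=\frac{(1+\sigma)L}{\pi}.$$

*The edge profile.* Consider the confluent hypergeometric integral
$$w(v)=\frac1\pi\int_{-\infty}^{\infty}e^{i\nu(v\tanh\xi-\xi)}\operatorname{sech}\xi\,d\xi .$$
This entire function has exponential type at most $\nu$. On $\mathbb R$ it is real and bounded in modulus by one, and $w(0)=\operatorname{sech}(\pi\nu/2)$. Integrating the $\xi$-derivative of the integrand gives
$$(vw')'=\nu^2(1-v)w.\tag{19}$$

For $v<0$, the function $w^2+(vw')^2/[\nu^2v(v-1)]$ has derivative $(1-2v)w'^2/[\nu^2(v-1)^2]\ge0$. It tends to $w(0)^2$ as $v\uparrow0$. Therefore
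$$w(v)^2\le4e^{-(1+\sigma)L}\qquad(v\le0).\tag{20}$$

By (19), $w$ is positive and increasing on $[0,1]$. In the variable $t=\ln v$, it satisfies $w_{tt}=\nu^2v(1-v)w$. Comparison with a constant-coefficient equation gives, for $0<v_1<v_2\le1$,
$$w(v_2)\ge w(v_1)\cosh\Big(\nu\,\ln\frac{v_2}{v_1}\ \min_{[v_1,v_2]}\sqrt{v(1-v)}\Big).$$
Multiply these inequalities over a fixed partition, let $\nu\to\infty$, and then refine the partition. By monotonicity, the resulting estimate is uniform:
$$w(v)^2\ge e^{-(1+\sigma)L(a(v)+o(1))}\qquad(0\le v\le1).\tag{21}$$

*Flattening the passband.* Let $\phi=\phi_{\sqrt\sigma L,\,\sigma}$, and define
$$Z=\int w(u)^2\phi(u-1)\,du,\qquad Y(v)=\frac1Z\int_{-\infty}^vw(u)^2\phi(u-1)\,du+\frac{w(v)^2}{\Omega}.$$
By (4), the mass of $\phi$ outside $[-\sigma,\sigma]$ is at most $e^{-6\sigma^{3/2}L}$. Since $a(1-\sigma)\sim\frac4{3\pi}\sigma^{3/2}$ as $\sigma\downarrow0$, (21) gives
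$$Z\ge\tfrac13w(1-\sigma)^2\ge e^{-\sigma^{3/2}L}.$$
Hence $0\le Y\le1+1/\Omega$, and (20) and (21) yield
$$\begin{aligned}Y(v)&\le e^{-(1+\sigma/2)L}&&(v\le0),\\ Y(v)&\ge e^{-(a(v)+2\sigma)L}&&(0\le v\le1),\\ Y(v)&\ge1-1/\Omega&&(v\ge1+\sigma).\end{aligned}\tag{22}$$

*Joining the two edges.* Let $\chi=\mathbf 1_{[0,1]}*\phi_{4L,1/4}$, and put
$$S(f)=Y\Big(\frac{1/2-f}{\Delta}\Big)\chi(f)+Y\Big(\frac{1/2+f}{\Delta}\Big)\chi(-f).$$
This is an even, nonnegative and integrable member of $\mathcal E_c$, where
$$c=(1+\sigma+\pi^2\sqrt\sigma)\,c_0+4L.$$
By (4), $\chi(f)+\chi(-f)\in[1-e^{-6L},1]$ on $B$. Also, $\int_{-\infty}^{-1/2}\chi\le e^{-6L}$, and $\chi\ge\frac12$ on $[\frac14,\frac12]$. Together with (22), these estimates give
$$\int_{|f|>1/2}S=o(\epsilon),\qquad \int S=1+O(\Delta).$$

*The rate.* Let $p$ be a spectral factor of $S$, and use $g_n=\sqrt\beta\,p(t-n)$ for $0\le n<N=\lfloor\Omega-c\rfloor+1$. The normalization in (2) gives $\beta=1+O(\Delta)$, and the OOB constraint holds.

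The matrix $\mathbf H$ is Toeplitz, with symbol $\beta\sum_jS(f+j)$. On $B$, this symbol lies between $\beta S(f)$ and $4\beta$, since $\sum_j\chi(f+j)=1$. Szegő's inequality [18] states that an $N\times N$ Toeplitz determinant with positive symbol is at least the $N$th power of the symbol's geometric mean. Apply it to $\mathbf I+\rho\mathbf H$ and use $N\beta\int_BS\ge(1-\epsilon)\Omega$. This gives
$$\eta\le\Omega-N+N\int_B\big(1-\Psi(\beta S(f))\big)df+o(1).$$

By (7) and (22), the integrand is $O(\Delta^2)$ for $|f|\le\frac12-(1+\sigma)\Delta$, and it is at most one throughout $B$. At $|f|=\frac12-v\Delta$ with $0\le v\le1$, it is at most $\Pr[\Theta<a(v)+3\sigma]+o(1)$. The limiting law of $\Theta$ gives
$$\lim_{\sigma\downarrow0}\lim_{\Omega\to\infty}\int_0^1\Pr[\Theta<a(v)+3\sigma]\,dv=\int_0^1a^{-1}(su)\,du=\kappa(s).$$
Letting $\Omega\to\infty$ and then $\sigma\downarrow0$, we obtain
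$$\eta(\mathsf F_1)\le(1+o(1))\big(c_0+2\kappa(s)\Delta\Omega\big)=(1+o(1))\frac2\pi\sqrt{2\kappa(s)L\Omega}.$$
This completes the proof of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

Put $\theta_0=(1+s)/2$, $L_1=(1-s)L/4$ and $R=1/T$. Keep the $N=n(\theta_0)$ waveforms whose energy is at least $e^{-\theta_0L}$, and normalize them to an orthonormal family $u_n$. Lemma 1 and (2) give
$$\tilde\eta\ge\Omega-N-o(1),\qquad\sum_n\mathcal L(u_n)\le\Omega e^{-2L_1}.$$
Let $\Sigma(f)=\sum_n|\hat u_n(f)|^2$. Bessel's inequality gives $\Sigma\le\Omega$. The next lemma improves this near a band edge.

**Lemma 5.** *For $0\le b\le1$,*
$$\Omega-\Sigma(-\tfrac12+b)\ge\frac1{100\,y},\qquad\text{where } y=\max\Big\{\frac1\Omega,\frac{40b}{L_1}\Big\}.$$

*Proof.* Project the tone of frequency $-\frac12+b$, restricted to $[0,\Omega]$, onto the span of the $u_n$. Then demodulate by that frequency. The result has the form $x=\mathbf 1_{[0,\Omega]}-e$, where
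$$\|e\|^2=\Omega-\Sigma(-\tfrac12+b),\qquad\int_{f<-b}|\hat x|^2\le\Omega^2e^{-2L_1}.$$

Suppose that $\|e\|^2<1/(100y)$, and put $z(t)=x(t)\operatorname{sinc}(yt)$. Then $\|z\|^2\le4/y$. The transform $\hat z$ is a moving average of $\hat x$ over intervals of length $y$. Its energy on $I=(-\infty,-b-y)$ is therefore at most $\Omega^2e^{-2L_1}$.

We have $y\Omega\ge1$ and $\int_0^\infty\operatorname{sinc}(t)e^{-2\pi t}dt=\frac1\pi\arctan\frac12$. Hence
$$|\hat z(-iy)|=\Big|\int z(t)e^{-2\pi yt}dt\Big|\ge\frac{0.14}{y}-\frac{\|e\|}{\sqrt{4\pi y}}\ge\frac{0.1}{y}.$$

Set $Z(\zeta)=(\zeta-iy)\hat z(\zeta)$ and $d\omega(f)=y\,df/[\pi(f^2+y^2)]$. Since $z$ is causal, the Poisson inequality in the lower half-plane gives
$$\int\ln|Z|^2d\omega\ge\ln|Z(-iy)|^2\ge\ln0.04>-4.$$

On the other hand, $|Z|^2d\omega=\frac y\pi|\hat z|^2df$. For $L_1\ge40$, we also have $y\le1$ and
$$\omega(I)=\frac1\pi\arctan\frac{y}{b+y}\ge\frac{y}{4(b+y)}\ge\frac5{L_1}.$$
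Use $\ln t\le e^{L_1}t-1-L_1$ on $I$ and $\ln t\le t-1$ elsewhere. This yields
$$\int\ln|Z|^2d\omega\le\frac4\pi+\Omega^2e^{-L_1}-1-5<-4,$$
a contradiction. ∎

We may assume $N>\Omega/2$, since otherwise the theorem is immediate. From $N\le k(R\Omega+1)$ and $k\le\Omega/L$, we obtain $R\ge1/(3k)\ge1/\Omega$. The Nyquist criterion gives $|\hat u_n|^2\le T$, so the small OOB energy forces $R\le2$. Summing that criterion over $n$ gives
$$R\sum_j\Sigma(f+jR)=N\qquad\text{for almost every }f.\tag{23}$$

By averaging, there is an $f_0\in(\frac12,\frac12+\frac1\Omega)$ at which (23) holds and its terms outside $B$ have a negligible sum. Let $m$ be the number of points of $f_0+R\mathbb Z$ in $B$. By (23), $m\ge1$. Write the leftmost of these points as $-\frac12+b$. Then $f_0=-\frac12+b+mR$, so $mR\le1-b+1/\Omega$.

In (23), apply Lemma 5 at the leftmost point and $\Sigma\le\Omega$ at the other in-band points. This gives
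$$\begin{aligned}\Omega-N&\ge b\Omega+\frac1{300k}\min\Big\{\Omega,\frac{L_1}{40b}\Big\}-2\\&\ge\min\Big\{\frac{\Omega}{300k},\ \sqrt{\frac{L_1\Omega}{3000k}}\Big\}-2 .\end{aligned}$$
For $k\le\Omega/L$, we have $\Omega/k\ge\sqrt{L\Omega/k}\ge L\to\infty$. Hence $\tilde\eta\ge c_s\sqrt{L\Omega/k}$ for a constant $c_s>0$ depending only on $s$. ∎

## Appendix E: Proof of Theorem 4

*Achievability.* Every scheme constructed above has $N\le3\Omega$ waveforms and $\operatorname{tr}K^2\le5\Omega$. Draw all code symbols independently from $\mathcal{CN}(0,\upsilon)$, with $\upsilon=1-b/\sqrt\Omega$. The packet energy has mean $\upsilon\rho\Omega$ and variance at most $5\rho^2\Omega$. By Chebyshev's inequality, it exceeds $\rho\Omega$ with probability at most $P_e/2$ when $b^2=10/P_e$.

The information density $\imath$ has variance at most $2N$. Its mean is
$$\sum_j\ln(1+\upsilon\rho\lambda_j)\ge\Omega C-G\eta+N\ln\upsilon .$$
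Shannon's threshold bound [16] limits the probability of a decoding error to $\Pr[\imath\le\gamma]+Me^{-\gamma}$ for any $\gamma$. A second use of Chebyshev's inequality shows that $\ln M=\Omega C-G\eta-O(\sqrt\Omega)$ is achievable.

*Converse.* In the eigenbasis, the channel is $Y_j=X_j+Z_j$, with independent $Z_j\sim\mathcal{CN}(0,1)$ and $\mathbb E|X_j|^2\le\rho\lambda_j$. Choose the auxiliary output law $\prod_j\mathcal{CN}(0,1+P_j)$, where $P_j=\rho\min\{1,\Omega^2\lambda_j\}$. The log-likelihood ratio is
$$\imath=\sum_j\Big[\ln(1+P_j)+\frac{|X_j+Z_j|^2}{1+P_j}-|Z_j|^2\Big].$$

Fix $\theta_0\in(s,1)$. By (11), $n(\theta_0)\le\Omega$. By (8), the remaining eigenvalues satisfy $\rho\Omega^2\sum\lambda_j=o(1)$. Therefore
$$\sum_j\frac{P_j}{1+P_j}\le\Omega+o(1),\qquad \mathbb E\,W=o(1),\quad\text{where }W=\sum_{P_j<\rho}\frac{|X_j|^2}{1+P_j}.$$

Condition on any input with energy at most $\rho\Omega$ and $W\le1$. Since $P_j\le\rho$, the conditional mean of $\imath$ is at most
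$$\sum_j\Big[\ln(1+P_j)-\frac{P_j}{1+\rho}\Big]+\frac{\rho\Omega}{1+\rho}+1=\Omega C-G\tilde\eta+1 .$$
Its conditional variance is $\sum_j(P_j^2+2|X_j|^2)/(1+P_j)^2=O(\Omega)$.

For every codebook, a change of measure bounds the probability of correct decoding together with $\imath\le\gamma$ by $e^\gamma/M$, as in the Verdú–Han converse [19]. Take $\gamma=\Omega C-G\tilde\eta+b\sqrt\Omega$. Markov's and Chebyshev's inequalities give
$$1-P_e\le o(1)+O(b^{-2})+e^\gamma/M .$$
For a sufficiently large constant $b$, this implies
$$\ln M\le\Omega C-G\tilde\eta+O(\sqrt\Omega).$$
All the lower bounds in Appendices B–D were proved for $\tilde\eta$, so the theorem follows. ∎
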